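# The Price of Optimism in Bandit Optimization with Approximation Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximation algorithm for a linear optimization problem can be converted into an online algorithm that matches its approximation ratio from bandit feedback. The general conversions known since 2007 have regret of order $T^{2/3}$, and it has been open whether $\sqrt T$ is possible. We prove that it is not. In dimension $n$, a learner needs exponentially many calls to the approximation algorithm to avoid regret $\Omega((nT)^{2/3})$. This holds for every approximation ratio, for both rewards and costs, and against i.i.d. weights. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, the exponent $2/3$ is also optimal for polynomial-time learners that are given a complete description of the problem. The proof shows that a learner with low regret must solve an optimistic planning problem. We also give $\sqrt T$ algorithms for i.i.d. weights with means bounded away from zero, and for packing problems with adversarial weights.

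## 1 Introduction

Many sequential decision problems consist of solving the same combinatorial problem repeatedly, under weights that are not known in advance. The offline problem is often NP-hard, so the learner has only an approximation algorithm for it. Kakade, Kalai and Ligett [15] showed that such an *oracle* is enough to match the approximation ratio online. Their regret is of order $\sqrt T$ when the weights are revealed after each round, and $T^{2/3}$ when only the learner's own payoff is revealed. Later work reduced the number of oracle calls but kept the second exponent [10, 12]. Hazan, Hu, Li and Li [12] posed efficient $\sqrt T$ regret under bandit feedback as an open problem.

For i.i.d. weights, the natural approach is optimism, which takes two forms. A *model-optimistic* learner maximizes jointly over actions and plausible models. A *value-optimistic* learner adds an exploration bonus to the estimated value of each action. Neu and Pike-Burke [19] showed that in episodic reinforcement learning the two are dual, the bonus being the conjugate of the confidence set. They used this to implement optimism by dynamic programming. They also observed that some confidence sets lead instead to the maximization of a convex function. That observation concerns a particular algorithm, and another learner might avoid the difficulty.

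In this paper we constrain all learners, and answer the question of [12] in the negative. Our first result gives a condition on the bonus under which any learner with regret well below $T^{2/3}$ finds an action of high optimistic value. We then take a total-variation confidence set, whose conjugate is a sum of spans, and build an action set around it. The oracle's answers to almost all queries have zero bonus or are expensive to play, while the actions with a large bonus stay hidden. This gives an unconditional lower bound for black-box reductions and a computational lower bound for explicit problems. Finally, we show that two features of the construction are necessary: some weights are close to zero, and the learner cannot delete items from a solution.

## 2 Background on Linear Optimization with Oracles

**Approximation oracles.** We treat rewards and costs together through a sign $\sigma$. For rewards, $\sigma=1$ and $\alpha\in(0,1]$. For costs, $\sigma=-1$ and $\alpha\ge1$. The action set is a finite set $\mathcal X\subset[0,B]^n$, where $B=\max\{1,1/\alpha\}$. The *utility* of $x$ under weights $w$ is $\sigma\langle w,x\rangle$. An *$\alpha$-oracle* is a map $\mathcal O:\mathbb R^n_+\to\mathcal X$ such that

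$$\sigma\langle w,\mathcal O(w)\rangle\ \ge\ \alpha\max_{x\in\mathcal X}\sigma\langle w,x\rangle\qquad\text{for all }w\ge0 .$$

As is usual for multiplicative guarantees, only nonnegative weights are accepted. An oracle that is exact on $\mathbb R^n_+$ is an $\alpha$-oracle for every $\alpha$. We regard $\alpha$ as a constant.

**Confidence sets and their conjugates.** Let $\mathcal C$ be a compact convex set of weight vectors, symmetric about a reference model $\widehat w$. Its conjugate is the exploration bonus

$$\mathrm{CB}(x)=\max_{w\in\mathcal C}\sigma\langle w-\widehat w,x\rangle=\max_{w\in\mathcal C}|\langle w-\widehat w,x\rangle| . \tag{1}$$

The model-optimistic and value-optimistic problems have the same value:

$$\max_{w\in\mathcal C,\ x\in\mathcal X}\sigma\langle w,x\rangle=\max_{x\in\mathcal X}U(x),\qquad U(x)=\sigma\langle\widehat w,x\rangle+\mathrm{CB}(x). \tag{2}$$

This is the one-stage case of the duality in [19], where it reduces to exchanging two maxima. If $\mathcal C\subset\mathbb R^n_+$ is a box, then $U$ is linear on $\mathcal X$ and one oracle call approximates (2). In general, $U$ is only convex.

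## 3 Regret Minimization with an Approximation Oracle

An oblivious adversary chooses weights $w_1,\dots,w_T\ge0$ with $\|w_t\|_1\le3$, possibly at random. In round $t$ the learner plays $x_t$ and observes only $\langle w_t,x_t\rangle$. On every instance, its actions must belong to $\mathcal X$ with probability one. Its *$\alpha$-regret* is

$$\mathfrak R_T^\alpha=\alpha\max_{x\in\mathcal X}\mathbb E\sum_{t=1}^T\sigma\langle w_t,x\rangle-\mathbb E\sum_{t=1}^T\sigma\langle w_t,x_t\rangle .$$

As in earlier work, the learner receives a well-conditioned *exploration basis*. This consists of $n$ actions whose matrix has an inverse with entries at most $\beta$ in absolute value. A *black-box* learner accesses $\mathcal X$ only through this basis and the oracle, and has unlimited computation.

The reductions of [15, 10, 12] are black-box. They make polynomially many calls and have $\alpha$-regret $\mathrm{poly}(n,\beta)\,\widetilde O(T^{2/3})$. To our knowledge no better exponent was known in general, and no lower bound excluded $\sqrt T$.

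Regret of order $\sqrt T$ is known under stronger assumptions. It is attainable when the action set is known and computation is free [3]. It is attainable efficiently when the oracle is exact and accepts weights of both signs [8, 13, 14]. With semi-bandit feedback and i.i.d. weights, the confidence sets are boxes and an approximation oracle suffices [7].

On the negative side, Hazan and Koren [11] limit the power of optimization oracles for unstructured sets of experts. Tajdini, Jain and Jamieson [20] prove $T^{2/3}$-type lower bounds for submodular bandits against a greedy benchmark. The latter bounds are statistical, whereas linear problems have no statistical obstacle to $\sqrt T$.

## 4 Optimism as a Necessary Condition for Low Regret

We first show that a learner with low regret can be used as an optimistic planner. Suppose that every action has $x_0=1$ in a distinguished coordinate $0$, which will carry the noise. Fix an even integer $M$ and put $\eta=1/M$. For $w\ge0$, the environment $\mathrm{Env}(w)$ plays $w_t=w+\xi_te_0$, where the $\xi_t\in[0,1]$ are i.i.d. with

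$$\mathbb P[\xi_t=j\eta]\propto f(j)^2,\qquad f(j)=\max\{0,\min\{j,M-j\}\},\qquad j\in\mathbb Z .$$

Let $\mathcal C\subset\mathbb R^n_+$ be as in Section 2. Write $\widehat V=\max_x\sigma\langle\widehat w,x\rangle$ and $\mathrm{gap}(x)=\widehat V-\sigma\langle\widehat w,x\rangle$. We call $x$ *promising* if $U(x)>\widehat V$.

**Theorem 1.** *Let $(w^+,x^+)$ solve the model-optimistic problem in (2), and let $\Delta=U(x^+)-\widehat V>0$. Suppose that $\langle w^+-\widehat w,x\rangle\in\eta\mathbb Z$ for all $x\in\mathcal X$, and that*

$$\mathrm{CB}(x)^2\le2\eta^2\,\mathrm{gap}(x)\qquad\text{for every }x\text{ that is not promising.} \tag{3}$$

*Let $0<R\le\min\{\Delta T/4,\ M^2/1536\}$. If a learner has $\mathfrak R^1_T\le R$ in both $\mathrm{Env}(\widehat w)$ and $\mathrm{Env}(w^+)$, then in $\mathrm{Env}(\widehat w)$ it plays a promising action with probability at least $1/4$.*

*Proof sketch.* The model side of (2) supplies an environment in which every action that is not promising loses at least $\Delta$. The value side bounds how much each action reveals about that environment. By (3), the learner cannot afford to distinguish it from the reference model without playing a promising action. Appendix A.1 gives the full proof. ∎

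The trade-off behind the exponent $2/3$ is the one familiar from costly observations in partial monitoring [6]. The useful feature here is that the conclusion concerns $\mathrm{Env}(\widehat w)$, which can be simulated without knowing the solution of (2).

### 4.1 A bonus that the oracle cannot maximize

Fix integers $d$ and $\kappa$ with $1\le\kappa\le d/2$. Assume $M\ge3d$, and let $0\le\gamma\le\kappa\eta/d$. There are $n=2d+2$ coordinates: the noise coordinate $0$, a *toll* coordinate $*$, and $d$ pairs $(i,0),(i,1)$.

We specify an action by a *pattern* $p\in\{0,1\}^{n-1}$ on the coordinates other than $0$. The action is $x(p)=(1,p)$ for costs and $x(p)=(1,\mathbf 1-p)$ for rewards. For $w=(w_0,v)$,

$$\sigma\langle w,x(p)\rangle=\sigma w_0+\mathbb I\{\sigma=1\}\langle v,\mathbf 1\rangle-\langle v,p\rangle . \tag{4}$$

In both cases, the best action is therefore the one of smallest *price* $\langle v,p\rangle$.

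**The confidence set.** The set $\mathcal C$ consists of the vectors with

$$w_0=0,\qquad v_*=1,\qquad v_{i,b}=\gamma+2\eta P(b\mid i),$$

where each $P(\cdot\mid i)$ is an arbitrary distribution on $\{0,1\}$. The reference model $\widehat w$ uses uniform distributions. Thus $\mathcal C$ is a product of total-variation balls for the transitions out of $d$ states, and its conjugate is the span bonus of [19, Table 1]. Indeed, maximizing (1) separately over each pair gives

$$\mathrm{CB}(x)=\eta\sum_{i=1}^d|x_{i,0}-x_{i,1}| . \tag{5}$$

For $y\in\{0,1\}^d$, let $w^y\in\mathcal C$ be the model with $P(y_i\mid i)=0$ for all $i$.

**The actions.** Given $Y\subseteq\{0,1\}^d$, the action set $\mathcal X_Y$ consists of the patterns in Table 1. Decoys and probes do not depend on $Y$, and we call them *public*.

| Type | Coordinates equal to one | Price under $\widehat w$ | Bonus |
|---|---|---|---|
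| Decoy | both coordinates of any $\kappa$ pairs | $2\kappa(\eta+\gamma)$ | $0$ |
| Probe | the toll and at most one other | at least $1$ | at most $\eta$ |
| Key $y\in Y$ | $(i,y_i)$ for every $i$ | $d(\eta+\gamma)$ | $d\eta$ |

*Table 1: The patterns of $\mathcal X_Y$. Decoys reveal nothing about the model, and probes are expensive.*

To a query $w=(w_0,v)\ge0$ we associate a *guess* $g(w)\in\{0,1\}^d$, defined by $g_i(w)=\arg\min_bv_{i,b}$ with ties resolved to $0$.

**Proposition 2.** *The construction has the following properties.*

1. *For each $y\in Y$, the model $w^y$ and the key $y$ satisfy the assumptions on $(w^+,x^+)$ in Theorem 1, with $\Delta\ge\kappa\eta$. Condition (3) holds, and the promising actions are exactly the keys.*
2. *If a key $y$ is strictly better than every decoy under some $w\ge0$, then $y$ and $g(w)$ differ in fewer than $2\kappa$ positions.*
3. *The probes and any one decoy form an exploration basis with $\beta\le n^2$. Every $\mathrm{Env}(w)$ with $w\in\mathcal C$ has $\|w_t\|_1\le3$.*

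The proof is in Appendix A.2. For $\kappa=1$, decoys and keys form essentially the set system that Lawler, Lenstra and Rinnooy Kan [17] used to show that listing maximal independent sets is hard.

### 4.2 Regret lower bounds

By Theorem 1, a learner with low regret must find a key. By Proposition 2, the oracle need not return a key until the learner has nearly guessed it. This yields our main result, proved in Appendix A.3.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds, for rewards and for costs and for every $\alpha$. Let $d\ge8$, $n=2d+2$, $T\ge d^2$ and $0\le\gamma\le1/(100d)$. Suppose that a black-box learner makes at most $e^{d/8}/8$ oracle calls in expectation on every instance. Then there is an instance with $\beta\le n^2$, and with i.i.d. weights of mean at least $\gamma$ in every coordinate, on which*

$$\mathfrak R^\alpha_T\ \ge\ c\min\{(dT)^{2/3},\ \gamma^{-2}\}.$$

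*In particular, for $\gamma=0$ the regret is $\Omega((nT)^{2/3})$.*

Taking $T$ to be a large power of $n$ shows that, for any $\varepsilon>0$, no reduction with $\mathrm{poly}(n,\beta,T)$ calls has regret $\mathrm{poly}(n,\beta)\,T^{2/3-\varepsilon}$. The exponent in [15, 10, 12] is therefore optimal.

**Explicit problems.** A learner could try to do better by inspecting the problem and the code of the approximation algorithm. The next theorem, proved in Appendix A.4, rules this out in general.

**Theorem 4.** *For rewards and for costs, and for every rational $\alpha$, there is a family of action sets with descriptions of length $\mathrm{poly}(n)$ such that:*

1. *Membership, an $\alpha$-oracle and an exploration basis with $\beta\le n^2$ are computable from the description in deterministic polynomial time.*
2. *If a learner that is given the description runs in time $\mathrm{poly}(n,T)$ and has $\mathfrak R_T^\alpha\le\mathrm{poly}(n)\,T^{2/3-\varepsilon}$ against all i.i.d. weights, for some $\varepsilon>0$, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

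*For $\alpha=1$ the actions are binary vectors, and the conclusion strengthens to $\mathsf{NP}=\mathsf{RP}$.*

## 5 Square-Root Regret under Additional Structure

We now give two conditions under which the lower bound can be avoided. The proofs are in Appendix B.

### 5.1 Optimism with weights away from zero

Neu and Pike-Burke [19] note that a conjugate may be replaced by a more convenient upper bound. The conjugate of a confidence ellipsoid is at most a maximum of $2n$ linear functions. On the model side, this is the $\ell_1$ confidence set of Dani, Hayes and Kakade [8]. The oracle can be called at each of its vertices as soon as they are all nonnegative.

**Theorem 5.** *Suppose that the weights are i.i.d. with mean at least a known $\gamma>0$ in every coordinate. There is a black-box learner that makes at most $2n$ calls per round and has*

$$\mathfrak R_T^\alpha=O\big(n^{3/2}\sqrt T\log T+n^5\beta^2\gamma^{-2}\log T\big).$$

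Together with the known $T^{2/3}$ bounds and Theorem 3, this identifies the regret beyond the usual $\sqrt T$ term as $\min\{\gamma^{-2},T^{2/3}\}$, up to factors polynomial in $n$, $\beta$ and $\log T$.

### 5.2 Packing problems

In the reward version of our construction, deleting one coordinate from a decoy would give a cheap and informative action. If deletions are always allowed, even adversarial weights can be handled.

**Theorem 6.** *Consider rewards, and let $\mathcal X\subseteq\{0,1\}^n$ be closed under taking subsets. There is a black-box learner with $\mathfrak R_T^\alpha=O\big(n^{3/2}\sqrt{T\log(nT)}\big)$ against every oblivious adversary. Its expected number of oracle calls is $O(Tn^2\log(nT))$.*

The algorithm combines three known tools. It uses continuous exponential weights on a shrinking domain, as in [12, 14]. It decomposes fractional points by the method of Carr and Vempala [5], made exact for packing problems as by Lavi and Swamy [4]. It samples along the axes of an ellipsoid, as in [2]. We bound only its number of calls, which is the resource restricted in Theorem 3.

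## 6 Conclusion

We have shown that $2/3$ is the optimal regret exponent for general bandit learning with an approximation oracle. Theorem 1 reduces this question to exhibiting a bonus that the oracle cannot help to maximize. The obstruction is already present for an oracle that is exact on nonnegative weights, and the other ratios follow from that case.

Our hard instances are purpose-built. Theorem 6 covers packing problems, but our results do not determine the rate for other specific problems, such as bandit shortest simple paths in directed graphs with cycles. We have also not determined the optimal polynomial dependence on $n$.

# Appendix

## A Proofs of the Lower Bounds

The *affinity* of two discrete distributions is $A(p,q)=\sum_o\sqrt{p(o)q(o)}$. We use the standard bound $\mathrm{TV}(p,q)\le\sqrt{2(1-A(p,q))}$.

**Lemma 7.** *For $\delta\in\eta\mathbb Z$, the laws of $\xi_t$ and $\xi_t+\delta$ have affinity at least $1-6\delta^2$.*

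*Proof.* The normalizing constant is $Z=\sum_jf(j)^2=(M^3+2M)/12\ge M^3/12$. Also $\sum_j(f(j)-f(j-1))^2=M$. For $\delta=m\eta$, the triangle inequality in $\ell_2$ gives $\sum_j(f(j)-f(j-m))^2\le m^2M$. The affinity is therefore

$$1-\frac1{2Z}\sum_j\big(f(j)-f(j-m)\big)^2\ \ge\ 1-\frac{6m^2}{M^2}.\qquad∎$$

### A.1 Proof of Theorem 1

Write $\widehat{\mathbb P}$ and $\mathbb P^+$ for probabilities in the two environments. Let $G$ be the event that no promising action is played. The noise adds the same amount to every action, so it does not affect differences in utility.

**The optimistic environment.** By (2), the best utility under $w^+$ is $\widehat V+\Delta$. An action that is not promising has utility at most $U(x)\le\widehat V$. Every round has nonnegative regret, so $\Delta T\,\mathbb P^+[G]\le R$. Hence $\mathbb P^+[G]\le1/4$.

**The reference environment.** Put $b=8\eta^2R$ and

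$$G'=G\cap\Big\{\sum_{t=1}^T\mathrm{CB}(x_t)^2\le b\Big\}.$$

On $G\setminus G'$, condition (3) gives $\sum_t\mathrm{gap}(x_t)>4R$. This sum is nonnegative and has expectation at most $R$ under $\widehat{\mathbb P}$. Hence $\widehat{\mathbb P}[G\setminus G']\le1/4$.

**Change of measure.** Fix the learner's random seed. Stop the interaction, before the feedback is delivered, as soon as the learner selects a promising action or an action that takes $\sum_t\mathrm{CB}(x_t)^2$ above $b$. Then $G'$ is the event that the interaction is never stopped.

We claim that, from any history with unused budget $b'\le b$, the two laws of the remaining stopped transcript have affinity at least $1-6b'$. We argue by backward induction on the round. The claim is trivial once the interaction has stopped or ended. Otherwise the next action $x$ has $a=\mathrm{CB}(x)^2\le b'$. Its two feedback laws differ by the shift $\langle w^+-\widehat w,x\rangle\in\eta\mathbb Z$, whose square is at most $a$ by (1). Lemma 7 and the induction hypothesis give affinity at least

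$$(1-6a)\big(1-6(b'-a)\big)\ge1-6b'.$$

Both factors are nonnegative because $6b\le1/32$. This proves the claim.

The stopped transcripts are thus within total variation $\sqrt{12b}=\sqrt{96\eta^2R}\le1/4$. Averaging over the seed gives $\widehat{\mathbb P}[G']\le\mathbb P^+[G']+1/4\le1/2$. Therefore $\widehat{\mathbb P}[G]\le3/4$. ∎

### A.2 Proof of Proposition 2

Note that $\gamma\le\eta/2$ and $\eta\le1/(3d)$.

**Part 1.** The sum $\langle v,\mathbf 1\rangle$ is constant on $\mathcal C$, so by (4) it suffices to compare prices. The entries of Table 1 follow from (5). Since $2\kappa\le d$, the smallest price under $\widehat w$ is that of a decoy, namely $2\kappa(\eta+\gamma)\le3\kappa\eta\le1/2$.

Decoys have zero gap and zero bonus. Probes have gap at least $1/2$ and bonus at most $\eta\le1/2$. Neither type is promising, and both satisfy (3).

For a key, price minus bonus equals $d\gamma$. All keys therefore maximize $U$, with

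$$\Delta=2\kappa(\eta+\gamma)-d\gamma\ge\kappa\eta .$$

The key $y$ has price exactly $d\gamma$ under $w^y$, so this pair solves (2). Finally, $w^y-\widehat w$ has entries in $\{0,\pm\eta\}$ and the actions are binary, which gives the integrality condition.

**Part 2.** Let $s_i=v_{i,0}+v_{i,1}$. Suppose that $y$ and $g(w)$ differ on a set $I$ of $2\kappa$ positions. For $i\in I$ we have $v_{i,y_i}\ge s_i/2$. Since $v\ge0$, the key has price at least $\frac12\sum_{i\in I}s_i$. The decoy formed from the $\kappa$ pairs of $I$ with the smallest $s_i$ has price at most this, so the key is not strictly better.

**Part 3.** For costs, the basis consists of $b_0=e_0+e_*$, the vectors $b_j=b_0+e_j$ for the remaining coordinates $j$, and a decoy $b_*=e_0+\sum_{j\in J}e_j$ with $|J|=2\kappa$. Then

$$e_j=b_j-b_0,\qquad e_0=b_*-\sum_{j\in J}(b_j-b_0),\qquad e_*=b_0-e_0,$$

so the inverse matrix has entries at most $n$ in absolute value. The reward actions are the images of the cost actions under the linear involution $(x_0,x')\mapsto(x_0,x_0\mathbf 1-x')$. Its entries lie in $\{0,\pm1\}$, so $\beta\le n^2$ in that case. Finally, $\|w_t\|_1\le2+2d(\eta+\gamma)\le3$. ∎

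### A.3 Proof of Theorem 3

**Parameters.** Let $\kappa=\lfloor d/8\rfloor\ge d/16$. Let $M$ be the largest even integer not exceeding

$$m=\min\{4(dT)^{1/3},\ 1/(16\gamma)\}.$$

The assumptions give $m\ge4d$, so $M\ge4d$ and $M\ge m/2$. Also $\gamma\le\eta/16\le\kappa\eta/d$, so the construction applies. In each of its environments, all mean weights are at least $\gamma$.

Put $R=M^2/4096$. Since $dT\ge M^3/64$, we have $\Delta T/4\ge dT/(64M)\ge R$. Thus $R$ is admissible in Theorem 1. It suffices to find an instance with $\alpha$-regret greater than $R$.

**The oracles.** For $|Y|\le1$, let $\mathcal O_Y(w)$ return the best public action, with a fixed rule for ties, unless the key is strictly better. In that case it returns the key. This oracle is exact for $\mathcal X_Y$. All instances use the same basis from Proposition 2.

**Reduction to ratio one.** Let $\mathcal X'_y=\mathcal X_{\{y\}}\cup\alpha^{-1}\mathcal X_{\{y\}}$. For $w\ge0$, let $V$ be the best utility in $\mathcal X_{\{y\}}$. For both signs of $\sigma$ we have $\alpha V\le V$, so

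$$\alpha\max_{x\in\mathcal X'_y}\sigma\langle w,x\rangle=\max\{\alpha V,V\}=V .$$

Hence $\mathcal O_{\{y\}}$ is an $\alpha$-oracle for $\mathcal X'_y$. Given this oracle, a black-box learner receives the same inputs on $\mathcal X'_y$ as on $\mathcal X_{\{y\}}$. It therefore plays only actions of $\mathcal X_{\{y\}}$, and its $\alpha$-regret on $\mathcal X'_y$ equals its $1$-regret on $\mathcal X_{\{y\}}$.

**Counting calls.** Suppose that this regret is at most $R$ for every $y$, in both $\mathrm{Env}(\widehat w)$ and $\mathrm{Env}(w^y)$. By Theorem 1 and Proposition 2, for every $y$ the learner plays the key in $\mathrm{Env}(\widehat w)$ with probability at least $1/4$.

Now draw $y$ uniformly. Couple this run with the run on $(\mathcal X_\emptyset,\mathcal O_\emptyset)$ in $\mathrm{Env}(\widehat w)$, using the same seed and noise. The second run is independent of $y$ and plays only public actions. By part 2 of Proposition 2, the runs agree unless some query of the second run has a guess at distance less than $2\kappa\le d/4$ from $y$.

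By Hoeffding's inequality, a fixed guess is that close with probability at most $e^{-d/8}$. The second run makes at most $e^{d/8}/8$ queries in expectation. So the key is played with probability at most $1/8$, a contradiction. ∎

### A.4 Proof of Theorem 4

Take $\kappa=1$ and $\gamma=0$. For a 3-CNF formula $\varphi$ on $d\ge2$ variables, let $\mathcal X_\varphi=\mathcal X_Y$, where $Y$ is the set of satisfying assignments. There are $O(d)$ public actions. By Proposition 2, only the $d+1$ strings within distance one of $g(w)$ can give a key that beats them. Checking these strings gives an exact polynomial-time oracle. Membership is also decidable in polynomial time.

Put $T=M^3$, so that $\Delta T\ge M^2$ whenever $\varphi$ is satisfiable. The assumed regret bound is $R_0=\mathrm{poly}(d)\,M^{2-3\varepsilon}$. Choose an even $M=\mathrm{poly}(d)$ with $M\ge3d$ and

$$R_0+3B\le M^2/1536 .$$

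Given $w\in\{\widehat w,w^y\}$, a run in $\mathrm{Env}(w)$ can be simulated in polynomial time, up to an exponentially small error in sampling the noise.

**The case $\alpha=1$.** Run the learner on $\mathcal X_\varphi$ in $\mathrm{Env}(\widehat w)$. If $\varphi$ is satisfiable, then by Theorem 1 it plays a key with probability at least $1/4$. A key displays a satisfying assignment, so $\mathsf{NP}=\mathsf{RP}$.

**The case $\alpha\ne1$.** We again add scaled actions, now protected by a second formula $\psi$ on $d$ variables. Append $d$ *tag* coordinates to the patterns, with one additional probe for each. Decoys and keys vanish on the tags, as do all models in $\mathcal C$. Proposition 2 and its proof are unchanged.

Let $\mathcal X_{\varphi,\psi}$ consist of $\mathcal X_\varphi$ and the *scaled actions* $\alpha^{-1}x(p+z)$. Here $p$ is a decoy or a key, and $z$ is a satisfying assignment of $\psi$ written on the tags. Membership remains decidable in polynomial time.

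For $w\ge0$, equation (4) shows that $\alpha$ times the utility of $\alpha^{-1}x(p+z)$ is at most the utility of $x(p)$. Equality holds when the tag weights vanish. So the exact oracle for $\mathcal X_\varphi$ is an $\alpha$-oracle for $\mathcal X_{\varphi,\psi}$. Moreover, probes are never optimal for models in $\mathcal C$. If $\psi$ is satisfiable, the benchmark of the $\alpha$-regret in these environments is therefore the optimum of $\mathcal X_\varphi$.

For satisfiable $\varphi$, let $y(\varphi)$ be its first satisfying assignment in lexicographic order. For satisfiable $\varphi$ and $\psi$, consider three runs of the learner:

1. on $\mathcal X_{\varphi,\psi}$ in $\mathrm{Env}(\widehat w)$;
2. on $\mathcal X_{\varphi,\psi}$ in $\mathrm{Env}(w^{y(\varphi)})$;
3. on $\mathcal X_{\psi,\varphi}$ in $\mathrm{Env}(\widehat w)$.

Say that *$\varphi$ helps $\psi$* if, in at least one of these runs, the learner plays an action displaying a satisfying assignment of $\psi$ with probability at least $1/T$.

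We claim that if $\varphi$ does not help $\psi$, then $\psi$ helps $\varphi$. In runs 1 and 2, a scaled action is then played with probability less than $1/T$. Modify the learner so that, at its first attempt to play a scaled action, it switches permanently to a fixed decoy. Utilities lie in an interval of length $3B$, so this changes the expected total utility by at most $3B$. The modified learner plays in $\mathcal X_\varphi$ and has $1$-regret at most $R_0+3B$ in both environments.

By Theorem 1, it plays a key of $\varphi$ in run 1 with probability at least $1/4$. It can do so only before switching, so the original learner does too. Run 1 for $(\varphi,\psi)$ is run 3 for $(\psi,\varphi)$, which proves the claim.

We finish with Ko's tournament argument [16]. By the claim, every nonempty set of satisfiable formulas has a member that helps at least half of the others. There are $2^{O(d^3)}$ formulas on $d$ variables. Repeatedly select such a member and remove it together with the formulas it helps. This gives a list of $O(d^3)$ formulas such that every satisfiable formula is on the list or is helped by one of its members.

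Take this list and the assignments $y(\varphi)$ as advice. On input $\psi$, accept if $\psi$ is on the list. Otherwise simulate the three runs $O(T)$ times for each $\varphi$ on the list, and accept if a satisfying assignment of $\psi$ appears. This is a polynomial-time algorithm with polynomial advice and one-sided error. Amplifying and fixing its randomness as in [9] gives $\mathsf{NP}\subseteq\mathsf{P/poly}$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 5

Let $w=\mathbb Ew_t$ and $\Lambda_t=I+\sum_{s<t}x_sx_s^{\mathsf T}$. Let $\widehat w_t$ be the corresponding ridge regression estimate. The feedback noise is conditionally centered and $3B$-subgaussian. By [1, Theorem 2], with probability at least $1-1/T$, for all $t\le T$,

$$\|\widehat w_t-w\|_{\Lambda_t}\le\rho:=3B\sqrt{n\log(1+B^2T)+2\log T}+3 .$$

The failure event contributes $O(1)$ to the regret, so assume that this bound holds.

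First play each basis action $L=\lceil4n^3\beta^2\rho^2/\gamma^2\rceil$ times, or until the horizon is reached. Afterwards $\Lambda_t\succeq L(n\beta)^{-2}I$. In each later round, form the $2n$ models

$$\widehat w_t\pm\rho\sqrt n\,\Lambda_t^{-1/2}e_j .$$

Each is within $2\rho\sqrt n$ of $w$ in the $\Lambda_t$-norm, and hence within $\gamma$ in the Euclidean norm. All of them are therefore nonnegative. Call the oracle on each, and play the answer with the largest utility under its own model. On the failure event, play any basis action if a query would be invalid.

Let $x^*$ be optimal for $w$. One of the models assigns it utility

$$\sigma\langle\widehat w_t,x^*\rangle+\rho\sqrt n\,\|\Lambda_t^{-1/2}x^*\|_\infty\ \ge\ \sigma\langle\widehat w_t,x^*\rangle+\rho\|x^*\|_{\Lambda_t^{-1}}\ \ge\ \sigma\langle w,x^*\rangle .$$

So $x_t$ has utility at least $\alpha\sigma\langle w,x^*\rangle$ under its own model. Its $\alpha$-regret is thus at most $\min\{3B,\ 2\rho\sqrt n\|x_t\|_{\Lambda_t^{-1}}\}$. By [1, Lemma 11],

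$$\sum_t\min\{1,\|x_t\|^2_{\Lambda_t^{-1}}\}\le2n\log(1+B^2T).$$

By Cauchy–Schwarz, these rounds contribute $O(n^{3/2}\sqrt T\log T)$. The initial rounds contribute at most $3BnL$. ∎

### B.2 Proof of Theorem 6

Coordinates that no action uses can be detected by querying the unit vectors, and then discarded. We may therefore assume that $\mathcal X$ contains $0$ and every unit vector. Condition on the adversary's sequence. Put $\epsilon=1/T$ and $\alpha'=\alpha/(1+\epsilon)$.

**Lemma 8.** *For any $u\in[0,1]^n$, $O(n\log(nT))$ oracle calls produce either a vector $v$ with $\langle v,u\rangle>\max_{x\in\mathcal X}\langle v,x\rangle$, or a distribution on $\mathcal X$ with mean exactly $\alpha'u$.*

*Proof.* Maintain a convex set of weight vectors, initially $[0,1]^n$. At step $k$, query its centroid $v_k$ and let $x_k=\mathcal O(v_k)$.

If $\langle v_k,x_k-\alpha u\rangle<0$, return $v_k$, which separates by the oracle guarantee. If $x_k=\alpha u$, end the loop. Otherwise intersect the set with $\{v:\langle v,x_k-\alpha u\rangle\le0\}$. By Grünbaum's inequality, at most a $1-1/e$ fraction of the volume remains. End the loop when the volume falls below $(\epsilon/n)^n$.

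At that point some $\bar x\in\mathrm{conv}\{x_k\}$ has $\|(\alpha u-\bar x)_+\|_1\le\epsilon$. If not, the minimax theorem gives $v\in[0,1]^n$ with $\langle v,x_k-\alpha u\rangle<-\epsilon$ for all $k$. Every point of the cube within $\ell_\infty$-distance $\epsilon/n$ of $v$ would then survive all cuts, contradicting the bound on the volume.

Draw an action from the distribution with mean $\bar x$, and delete coordinates at random to reduce its mean to $\min\{\bar x,\alpha u\}$. Use the result with probability $1/(1+\epsilon)$. Use $e_j$ with probability $(\alpha u_j-\bar x_j)_+/(1+\epsilon)$, and $0$ with the remaining probability. The mean is $\alpha'u$. ∎

We need three facts about a log-concave real random variable $W$ with mean $0$ and variance $1$ [18, Section 5]. Its density is at most $1$, it satisfies $\mathbb P[W\ge0]\ge1/e$, and $\mathbb P[|W|>s]\le e^{1-s}$. Consequently, for an absolute constant $C$,

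$$\mathbb P[W>1/4]>1/10,\qquad\mathbb Ee^{\theta W}\le e^{C\theta^2}\quad\text{for }|\theta|\le1/2 . \tag{6}$$

**The algorithm.** Let $\lambda=\sqrt{\log(nT)/(nT)}$. We may assume $12n\lambda\le1/2$, since otherwise the regret bound is trivial. Maintain a convex body $K\supseteq\mathrm{conv}\,\mathcal X$, initially $[0,1]^n$. Round $t$ proceeds as follows.

1. Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of the density on $K$ proportional to $\exp(\lambda\sum_{\tau<t}\langle\widehat g_\tau,u\rangle)$.
2. Apply Lemma 8 to the $2n$ points $u^{j,s}=\mu_t+\frac s4\Sigma_t^{1/2}e_j$, where $s=\pm1$.
3. If it returns a separating vector $v$ at some $u^{j,s}$, intersect $K$ with $\{u:\langle v,u\rangle\le\langle v,u^{j,s}\rangle\}$ and return to step 1.
4. Otherwise draw $(j,s)$ uniformly and play from the corresponding distribution. On observing the reward $r_t$, set $\widehat g_t=4ns\,r_t\,\Sigma_t^{-1/2}e_j$.

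For every $v\ne0$ we have $\langle v,u^{j,s}-\mu_t\rangle\le\frac14\|\Sigma_t^{1/2}v\|_2$. By (6), the halfspace $\{u:\langle v,u\rangle>\langle v,u^{j,s}\rangle\}$ has probability greater than $1/10$. Hence $u^{j,s}\in K$, so Lemma 8 applies. Each cut also removes at least a tenth of the mass. Cuts preserve $\mathrm{conv}\,\mathcal X$, which has positive volume, so every round terminates.

**The regret.** Given the past, the expected reward in round $t$ is $\alpha'\langle w_t,\mu_t\rangle$, and

$$\mathbb E\,\widehat g_t=\alpha'\sum_j\langle w_t,\Sigma_t^{1/2}e_j\rangle\,\Sigma_t^{-1/2}e_j=\alpha'w_t .$$

Moreover, $\|\Sigma_t^{1/2}\widehat g_t\|_2\le12n$. Let $N$ be the total number of cuts, and let

$$Z=\int_K\exp\Big(\lambda\sum_{t=1}^T\langle\widehat g_t,u\rangle\Big)\,du$$

for the final body $K$. The corresponding integral at the start equals $1$. Applying (6) to each update and accounting for the cuts gives

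$$\log Z\le\lambda\sum_t\langle\widehat g_t,\mu_t\rangle+144C\lambda^2n^2T-N/10 .$$

Let $x^*$ be the best fixed action. The body $K$ contains the simplex $(1-\epsilon)x^*+\epsilon\,\mathrm{conv}\{0,e_1,\dots,e_n\}$. This simplex has volume at least $(nT)^{-n}$, and its centroid satisfies $u^\circ\ge(1-\epsilon)x^*$. Jensen's inequality gives

$$\log Z\ge-n\log(nT)+\lambda\sum_t\langle\widehat g_t,u^\circ\rangle .$$

Combining the two bounds and taking expectations,

$$\alpha'\,\mathbb E\sum_t\langle w_t,u^\circ-\mu_t\rangle+\frac{\mathbb EN}{10\lambda}\ \le\ \frac{n\log(nT)}\lambda+144C\lambda n^2T . \tag{7}$$

Since $\alpha-\alpha'(1-\epsilon)\le2/T$, the $\alpha$-regret exceeds the first term of (7) by at most $6$. This proves the regret bound.

The first term of (7) is at least $-3T$, so $\mathbb EN=O(n\log(nT)+\lambda T)=O(T)$. Each round and each cut uses Lemma 8 at most $2n$ times, which gives the bound on the number of calls. ∎
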